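\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title[Non-Hermitian determinantal processes]
{Non-Hermitian determinantal processes on the sphere:\\
hyperuniformity, universality and rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study determinantal point processes with exactly $N$ points and uniform
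intensity on $\Sph^d$, $d\geq2$, whose kernels need not be Hermitian or
continuous. Every process with $N$ points and uniform intensity can be made
determinantal by moving its points arbitrarily little. What limits the
uniformity of a determinantal process is the rank of its kernel. For rank at
most $r$, the least possible sub-Gaussian constant of the linear statistics in
the unit ball of $C^2$ has exact order $N^{1+2/d}r^{-4/d}+N^{1-4/d}$. This order
is attained by an explicit process which is hyperuniform in all three regimes.
\end{abstract}
\maketitle

\section{Introduction}

A point configuration is hyperuniform in the sense of Torquato and Stillinger
\cite{TS} if the number of points in a window fluctuates much less than for
independent points. For the sphere this notion was developed in \cite{BGK}.
Brauchart, Grabner, Kusner, and Ziefle \cite{BGKZ} examined it for the spherical
ensemble, the harmonic ensemble of \cite{BMO}, and jittered sampling. They
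noticed that jittered sampling is determinantal, like the other two. This raises
the question of how uniform a determinantal process can be.

These three examples have Hermitian kernels, and Hermitian kernels meet a
barrier. If such a process has exactly $N$ points, its kernel $K$ is an
orthogonal projection of rank $N$ (see \cite{HKPV}). If the intensity is uniform,
then $|K|\leq N$ and $\iint|K|^2=N$, so that
\begin{equation}\label{eq:barrier}
\E\Big|\sum_{i=1}^NX_i\Big|^2
=\frac12\iint|\x-\y|^2|K(\x,\y)|^2\,\dd\sigma(\x)\,\dd\sigma(\y)\gg N^{1-2/d}.
\end{equation}
Thus not even linear functions are integrated to a better order than by jittered
sampling. The same order appears in the work on determinantal quadrature in
\cite{BH,Berman}. The definition of a determinantal process, however, requires no
symmetry of the kernel, and many familiar examples, such as biorthogonal
ensembles \cite{Bor99}, have none. In this paper we allow arbitrary kernels.

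First, we show that no barrier remains in this class. Every process with $N$
points and uniform intensity is arbitrarily close to a determinantal one with the
same intensity (Theorem~\ref{thm:universal}). In particular, determinantal
processes approach the number variance of any point set, for all cap sizes at
once.

Second, we determine the cost of passing the barrier. Let $v_s$ be the
sub-Gaussian constant of the linear statistics in the unit ball of $C^s$
(Definition~\ref{def:v}); it is an upper bound for their variances. Our main
result, Theorem~\ref{thm:main}, states that for $r\geq N$
\begin{equation}\label{eq:law}
\inf v_2\asymp N^{1-2/d}\Big(\frac Nr\Big)^{4/d}+N^{1-4/d},
\end{equation}
where the infimum is over all determinantal processes with $N$ points, uniform
intensity, and a kernel of rank at most $r$. So, in terms of $v_2$, jittered
sampling has the best order among all kernels of rank $\mathcal O(N)$, Hermitian
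or not. Rank of order $N^{3/2}$ is necessary and sufficient to reach the order
$N^{1-4/d}$, which no process can improve. Polynomial rank suffices for the
optimal order of $v_s$ for any fixed integer $s$, when $N$ runs through the
multiples of a constant (Theorem~\ref{thm:smooth}). We also bound the relative
entropy of a process by the rank of its kernel (Theorem~\ref{thm:entropy}).

The constructions rest on Borodin's observation \cite{Bor08} that loop-free Markov
chains are determinantal. Theorem~\ref{thm:universal} is a probabilistic relative
of Valiant's universality of the determinant \cite{Valiant}; for non-symmetric
kernels on finite sets compare \cite{AB}. Reducing fluctuations by conserving
moments is a classical idea \cite{Haber,GJT}. The lower bound in \eqref{eq:law}
is the harder part, since the identity in \eqref{eq:barrier} has no counterpart
with a non-negative integrand. We derive it from a van der Waerden type
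inequality for determinants (Lemma~\ref{lem:vdw}), using the methods of operator
scaling and capacity of Gurvits \cite{Gur04,Gur08} and an inequality of Anari and
Oveis Gharan \cite{AOG}; see also \cite{SV}. Concentration inequalities for
non-symmetric kernels were given in \cite{BGST}.

Two limitations should be stated. The kernels we construct take finitely many
values, and we do not ask the processes to be rotation invariant. Also, the rank
dependent lower bound is proved for the sub-Gaussian constant; we do not know
whether it holds for the variance.

Throughout, $d\geq2$ and $\sigma$ is the normalised surface measure on $\Sph^d$.
The constants in $\ll$, $\gg$, $\asymp$, and $\mathcal O$ may depend on $d$ and
$s$, but never on $N$ or $r$. For matrices, $\|\cdot\|$ is the Frobenius norm.

\section{Point Processes}

By an \emph{$N$-point process} we mean a random configuration
$\X_N=\{X_1,\dots,X_N\}$ of exactly $N$ points on $\Sph^d$. We write
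$\X_N(h)=\sum_ih(X_i)$ for a function $h$, and $\X_N(B)$ for the number of points
in a set $B$. The process has \emph{uniform intensity} if
$\E\X_N(B)=N\sigma(B)$ for all measurable $B$.

\begin{definition}
The process $\X_N$ is \emph{determinantal} with kernel
$K\colon\Sph^d\times\Sph^d\to\mathbb C$ if, for every $k\geq1$, its $k$-point
joint intensity with respect to $\sigma$ is $\det(K(\x_i,\x_j))_{i,j=1}^k$. The
kernel has \emph{rank at most $r$} if there are square integrable
$f,g\colon\Sph^d\to\mathbb C^r$ with
\begin{equation}\label{eq:rank}
K(\x,\y)=g(\x)^*f(\y)\qquad\text{for all }\x,\y\in\Sph^d.
\end{equation}
\end{definition}

The joint density of the points, taken in random order, is then
$\rho^{(N)}=\det(K(\x_i,\x_j))_{i,j=1}^N/N!$. In particular $r\geq N$. The
kernel of an orthogonal or oblique projection onto an $N$-dimensional space has
rank $N$.

Assume \eqref{eq:rank} and put $A=\Id-\int fg^*\,\dd\sigma$. For a bounded complex
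function $u$, expanding $\prod_i(1+(u(X_i)-1))$ and using the Cauchy--Binet
formula gives
\begin{equation}\label{eq:generating}
\E\prod_{i=1}^Nu(X_i)=\det\Big(A+\int u\,fg^*\,\dd\sigma\Big).
\end{equation}
The polynomial $\det(A+\sum_{j=1}^ku_jf(\x_j)g(\x_j)^*)$ is affine in each $u_j$.
Let $c_k(\x_1,\dots,\x_k)$ be its coefficient of $u_1\cdots u_k$. By Taylor's
formula the right side of \eqref{eq:generating} equals
$\sum_{k=0}^r\frac1{k!}\int c_k\,u^{\otimes k}\,\dd\sigma^{\otimes k}$. Comparing
both sides, we find that almost everywhere
\begin{equation}\label{eq:ck}
c_N=N!\,\rho^{(N)}\geq0\qquad\text{and}\qquad c_k=0\quad\text{for }k\neq N.
\end{equation}

\section{Hyperuniformity and Linear Statistics}

Let $C(\x,\phi)$ be the cap with centre $\x$ and opening angle
$\phi\in(0,\frac\pi2)$, and let $\sigma(C(\phi))$ be its measure. The
\emph{number variance} of a process with uniform intensity is
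\begin{equation}\label{eq:V}
\begin{split}
V(\X_N,\phi)&=\int\V\X_N(C(\x,\phi))\,\dd\sigma(\x)\\
&=\E\sum_{i,j=1}^N\sigma\big(C(X_i,\phi)\cap C(X_j,\phi)\big)-N^2\sigma(C(\phi))^2.
\end{split}
\end{equation}
The number variance of a point set is that of its uniformly rotated copy. As in
\cite{BGKZ}, a sequence of processes is \emph{hyperuniform}
\begin{itemize}
\item for large caps, if $V(\X_N,\phi)=o(N)$ for each fixed $\phi$;
\item for small caps, if $V(\X_N,\phi_N)=o(N\phi_N^d)$ whenever $\phi_N\to0$ and
$N\phi_N^d\to\infty$;
\item at threshold order, if
$\limsup_NV(\X_N,tN^{-1/d})=\mathcal O(t^{d-1})$ as $t\to\infty$.
\end{itemize}
We use the following bound from \cite[Section~4]{BGKZ}, in which $\dist$ is the
geodesic distance:
\begin{equation}\label{eq:caps}
\sigma\big(C(\x,\phi)\setminus C(\y,\phi)\big)
\leq\frac1{2\pi}\dist(\x,\y)(\sin\phi)^{d-1}.
\end{equation}

\begin{lemma}\label{lem:hyper}
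Let $\X_N$ have uniform intensity. Suppose that each $X_i$ lies in a fixed set of
diameter $\mathcal O(N^{-1/d})$, and that for each $i$ the points $X_i$ and $X_j$
are independent for all but $\mathcal O(1)$ indices $j$. Then
$V(\X_N,\phi)\ll(N^{1/d}\phi)^{d-1}$. Hence $(\X_N)$ is hyperuniform in all three
regimes.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality,
$\V\X_N(C(\x,\phi))\ll\sum_i\V\mathbf 1_{C(\x,\phi)}(X_i)$. The integral of the
$i$-th term over $\x$ is $\E\sigma(C(X_i,\phi)\setminus C(X_i',\phi))$, where
$X_i'$ is an independent copy of $X_i$. Now apply \eqref{eq:caps}.
\end{proof}

For an integer $s\geq1$, let $\|h\|_{C^s}$ be the largest absolute value on
$\Sph^d$ of a partial derivative of order at most $s$ of $h(\x/|\x|)$.

\begin{definition}\label{def:v}
Let $\X_N$ have uniform intensity. Its \emph{sub-Gaussian constant} $v_s(\X_N)$
is the least $v\geq0$ such that
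\[
\E\exp\Big(\X_N(h)-N\int h\,\dd\sigma\Big)\leq\exp\Big(\frac v2\|h\|_{C^s}^2\Big)
\quad\text{for all real }h\in C^s.
\]
\end{definition}

Replacing $h$ by $th$ and letting $t\to0$ gives $\V\X_N(h)\leq v_s\|h\|_{C^s}^2$.
Our upper bounds come from the bounded differences inequality \cite{McD}: if $Y$
is a function of independent variables, and changing the $j$-th of them changes
$Y$ by at most $b_j$, then
\begin{equation}\label{eq:mcd}
\E\exp(Y-\E Y)\leq\exp\Big(\frac18\sum_jb_j^2\Big).
\end{equation}
The following lower bound goes back to Bakhvalov \cite{Bak}.

\begin{lemma}\label{lem:bakhvalov}
For every $N$-point process with uniform intensity there is a function $h$ with
$\|h\|_{C^s}\leq1$ and $\V\X_N(h)\gg N^{1-2s/d}$.
\end{lemma}
\begin{proof}
Choose $\gg N$ disjoint caps of measure $1/(2N)$. In the $j$-th cap choose a bump
function $h_j\geq0$ with $\|h_j\|_{C^s}\leq1$ and $\int h_j^2\gg N^{-1-2s/d}$. Then
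\[
\V\X_N(h_j)\geq N\int h_j^2-\Big(N\int h_j\Big)^2\geq\frac N2\int h_j^2.
\]
The mean of $\V\X_N(\sum_j\pm h_j)$ over all signs is $\sum_j\V\X_N(h_j)$.
\end{proof}

\section{Markov Jittered Sampling}

Jittered sampling places one uniform point in each set of a partition. We now use
a finer partition and let a Markov chain select the sets which receive a point.

A \emph{network} consists of disjoint finite vertex sets
$W_0=\{o\},W_1,\dots,W_N$ and finitely many edges. Each edge $e$ leads from a
vertex $e^-\in W_{i-1}$ to a vertex $e^+\in W_i$ for some $i$, which we call its
\emph{layer}. Parallel edges are allowed. The edges carry probabilities $p(e)>0$,
whose sum over the edges leaving any vertex outside $W_N$ is $1$. Every vertex is
assumed to be reachable from $o$.

Let $G(w,w')$ be the probability that the random path started at $w$ visits $w'$,
with $G(w,w)=1$. The path started at $o$ uses $e$ with probability
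$\pi(e)=G(o,e^-)p(e)$, and $\sum_e\pi(e)=N$. Let $(B_e)$ be a measurable
partition of $\Sph^d$ with
\begin{equation}\label{eq:Be}
\sigma(B_e)=\pi(e)/N.
\end{equation}
We run the path from $o$ and, for each of its $N$ edges $e$, place an independent
uniform point in $B_e$. We call the result \emph{Markov jittered sampling}. It
has uniform intensity by \eqref{eq:Be}. The next lemma is a form of the theorem
of Borodin \cite{Bor08}.

\begin{lemma}\label{lem:markov}
Markov jittered sampling is determinantal with kernel
\begin{equation}\label{eq:kernel}
K(\x,\y)=N\Big(1-\frac{G(e_1^+,e_2^-)}{G(o,e_2^-)}\Big),
\qquad\x\in B_{e_1},\ \y\in B_{e_2}.
\end{equation}
This kernel has rank at most $\#W_0+\dots+\#W_{N-1}$.
\end{lemma}
\begin{proof}
Let $\x_j\in B_{e_j}$ for $1\leq j\leq k$, numbered so that the layers are
non-decreasing. Put $u_{ij}=G(e_i^+,e_j^-)/G(o,e_j^-)$. By the Markov property
and \eqref{eq:Be}, the joint intensity at these points is
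\[
\frac{\pi(e_1)\prod_{j=1}^{k-1}G(e_j^+,e_{j+1}^-)\,p(e_{j+1})}
{\prod_{j=1}^k\sigma(B_{e_j})}=N^k\prod_{j=1}^{k-1}u_{j,j+1}.
\]
This includes the case of two edges in the same layer, where it vanishes.

We have $u_{ij}=0$ for $j\leq i$. In the matrix $(1-u_{ij})$ subtract row $j+1$
from row $j$ for $j=1,\dots,k-1$. Row $j$ then begins with $j$ zeros, followed by
$-u_{j,j+1}$, and the last row consists of ones. Expansion along the first column
gives $\det(1-u_{ij})=\prod_ju_{j,j+1}$, as required. Finally, $K(\x,\y)$ depends
on $\y$ only through the vertex $e_2^-$, which bounds the rank.
\end{proof}

\subsection*{Every Process is Almost Determinantal}
An arbitrary process becomes Markov once each state records the whole past. This
record can be stored in the position of a point inside a small cell.

\begin{theorem}\label{thm:universal}
Let $\X_N$ be any $N$-point process with uniform intensity, and let
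$A_1,\dots,A_J$ be a measurable partition of $\Sph^d$. There is a determinantal
$N$-point process $\Y_N$ with uniform intensity and a real kernel of rank at most
$NJ^{N-1}$ such that $(\Y_N(A_j))_{j=1}^J$ and $(\X_N(A_j))_{j=1}^J$ have the
same law.

In particular, for every $\varepsilon>0$ there is a determinantal $N$-point
process with uniform intensity which can be coupled with $\X_N$ so that
$\dist(X_i,Y_i)\leq\varepsilon$ for all $i$ almost surely.
\end{theorem}
\begin{proof}
List the indices of the cells containing the points of $\X_N$, with multiplicity,
as a random word $j_1\leq\dots\leq j_N$. Let $W_i$ be the set of its initial
segments of length $i$ which have positive probability. Join each segment to its
extensions by one letter, and let $p(e)$ be the conditional probability of the
extension. Label each edge by the new letter. The labels along the random path
then have the law of $(j_1,\dots,j_N)$.

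The sum of $\pi(e)$ over all edges with label $j$ equals
$\E\X_N(A_j)=N\sigma(A_j)$. Since $\sigma$ has no atoms, we can split $A_j$ into
sets $B_e$, one for each such edge, which satisfy \eqref{eq:Be}. Cells of measure
zero are assigned arbitrarily. Lemma~\ref{lem:markov} gives the first assertion.
For the second, take cells of diameter at most $\varepsilon$ and use the same
word for both processes.
\end{proof}

\begin{corollary}
For every set $Z_N$ of $N$ points and every $\eta>0$ there is a determinantal
$N$-point process $\Y_N$ with uniform intensity such that
\[
|V(\Y_N,\phi)-V(Z_N,\phi)|\leq\eta\qquad\text{for all }\phi\in(0,\tfrac\pi2).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:universal} to the uniformly rotated copy of $Z_N$. By
\eqref{eq:V} and \eqref{eq:caps}, the number variances differ by at most
$N^2\varepsilon/\pi$.
\end{proof}

\begin{remark}
In the same way, the expected logarithmic or Riesz energy of a determinantal
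process with uniform intensity can be arbitrarily close to the minimal $N$-point
energy. The ranks in Theorem~\ref{thm:universal} are very large. The rest of the
paper is concerned with what a given rank can achieve.
\end{remark}

\section{The Telescoping Ensemble}

We need an area-regular partition whose cells are nearly affine images of the
cube $Q=[-\frac12,\frac12]^d$ and change slowly along a path.

\begin{lemma}\label{lem:charts}
For $n\geq n_0(d)$ there are smooth injective maps
$\Psi_1,\dots,\Psi_n\colon Q\to\Sph^d$ with the following properties.
\begin{enumerate}
\item[(a)] Their images partition $\Sph^d$ up to null sets, and $\Psi_i$ maps
Lebesgue measure to the restriction of $n\sigma$ to $\Psi_i(Q)$.
\item[(b)] For each $k\geq1$, the derivatives of order $k$ of $\Psi_i$ are
$\mathcal O_k(n^{-k/d})$.
\item[(c)] For all but at most $2d+1$ indices $i<n$,
\[
|\Psi_{i+1}(0)-\Psi_i(0)|\ll n^{-1/d},\qquad
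\|D\Psi_{i+1}(0)-D\Psi_i(0)\|\ll n^{-2/d}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Radial projection of the facets of $[-1,1]^{d+1}$ divides $\Sph^d$ into $2d+2$
congruent regions. Write $n=n_1+\dots+n_{2d+2}$ with summands differing by at
most $1$. By adding to the constant $1$ multiples of size $\mathcal O(1/n)$ of
fixed bump functions, we get a smooth density $\varrho\geq\frac12$ which gives
mass $n_j/n$ to the $j$-th region. Solve $\Delta\psi=\varrho-1$. The flow of
$\nabla\psi/((1-t)\varrho+t)$ for $0\leq t\leq1$ carries $\varrho\sigma$ to
$\sigma$ \cite{Moser}. On each facet, the triangular map formed from the inverse
conditional distribution functions carries Lebesgue measure on $[0,1]^d$ to the
normalised pull-back of $\varrho\sigma$. Composing these maps, we obtain smooth
injections $\Phi_j\colon[0,1]^d\to\Sph^d$ whose images partition the sphere up to
null sets. The map $\Phi_j$ carries Lebesgue measure to $(n/n_j)\sigma$ on its
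image, and its derivatives of each order are bounded independently of $n$.

Let $q=\lfloor n_j^{1/d}\rfloor$. Cut $[0,1]^d$ perpendicularly to the first axis
into $q$ slabs whose volumes are multiples of $1/n_j$ and as equal as possible.
Cut each slab in the same way along the second axis, and continue up to axis
$d-1$. This gives $q^{d-1}$ rods, and we cut each of them into $q+\mathcal O(1)$
boxes of volume $1/n_j$. All sides of all boxes have length
$q^{-1}+\mathcal O(q^{-2})$.

Order the rods along a path of nearest neighbours in $\{1,\dots,q\}^{d-1}$, and
traverse them in alternating directions. Consecutive boxes are then at distance
$\mathcal O(1/q)$. For each box, compose $\Phi_j$ with the coordinatewise
increasing affine map from $Q$ onto the box. These maps satisfy (a) and (b), and
(c) can fail only when we pass from one region to the next.
\end{proof}

Take $n=N\geq n_0$ and an integer $m\geq1$, and let
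\[
\Lambda=\Big\{-\frac{m-1}2,-\frac{m-3}2,\dots,\frac{m-1}2\Big\}^d.
\]
Let $U_0,\dots,U_N,\Xi_1,\dots,\Xi_N$ be independent. Here $U_i$ is uniform on
the coarse grid $m^{-1}\Lambda$ for even $i$ and on the fine grid $m^{-2}\Lambda$
for odd $i$, and $\Xi_i$ is uniform on $Q$. The \emph{telescoping ensemble}
$\X_{N,m}$ consists of the points
\begin{equation}\label{eq:telescope}
X_i=\Psi_i\big(U_i-U_{i-1}+m^{-2}\Xi_i\big),\qquad1\leq i\leq N.
\end{equation}
For $m=1$ this is jittered sampling. The two grids alternate so that a chain with
$m^d$ states can address $m^{2d}$ positions in each cell.

\begin{theorem}\label{thm:telescope}
The telescoping ensemble has uniform intensity and is determinantal with a kernel
of rank at most $Nm^d$. For any choice of $m=m(N)$ it is hyperuniform in all
three regimes. Moreover, uniformly in $m$,
\[
v_2(\X_{N,m})\ll N^{1-2/d}m^{-4}+N^{1-4/d}.
\]
\end{theorem}
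\begin{proof}
Divide $Q$ into $m^{2d}$ cubes of side $m^{-2}$. The map $(u,u')\mapsto u'-u$ is a
bijection from the possible values of $(U_{i-1},U_i)$ onto the centres of these
cubes. For $i\geq1$ let $W_i$ be a copy of the range of $U_i$. The edges in layer
$i$ are the pairs $e=(u,u')$, leading from $u$ to $u'$ with probability $m^{-d}$.
In the first layer they all start at $o$ instead, with probability $m^{-2d}$.
Then $\pi(e)=m^{-2d}$, and the sets $B_e=\Psi_i(u'-u+m^{-2}Q)$ satisfy
\eqref{eq:Be}. So $\X_{N,m}$ is Markov jittered sampling, and
Lemma~\ref{lem:markov} gives the first assertion. Since $X_i$ and $X_j$ are
independent for $|i-j|\geq2$, Lemma~\ref{lem:hyper} gives the second.

Put $\ell=N^{-1/d}$. Let $\|h\|_{C^2}\leq1$ and
$\mathbf a_i=\nabla(h\circ\Psi_i)(0)$. By (b) we have $|\mathbf a_i|\ll\ell$ and
\[
h(X_i)=h(\Psi_i(0))+\langle\mathbf a_i,U_i-U_{i-1}\rangle+R_i,\qquad
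|R_i|\ll\ell m^{-2}+\ell^2,
\]
where $R_i$ depends only on $U_{i-1}$, $U_i$, and $\Xi_i$. With
$\mathbf a_0=\mathbf a_{N+1}=0$, summation by parts gives
\[
\sum_{i=1}^N\langle\mathbf a_i,U_i-U_{i-1}\rangle
=\sum_{i=0}^N\langle\mathbf a_i-\mathbf a_{i+1},U_i\rangle.
\]
By (c) we have $|\mathbf a_i-\mathbf a_{i+1}|\ll\ell^2$, except for
$\mathcal O(1)$ indices, where the bound is $\mathcal O(\ell)$. Applying
\eqref{eq:mcd} to the multiples of $\X_{N,m}(h)$ yields
\[
v_2\ll N(\ell m^{-2}+\ell^2)^2+\ell^2.
\]
Since $d\geq2$, we have $\ell^2\leq N\ell^4$, and the claim follows.
\end{proof}

\begin{remark}
The kernel \eqref{eq:kernel} takes a simple form here. Let $\x\in B_{e_1}$ and
$\y\in B_{e_2}$ belong to layers $i$ and $j$. Then $K(\x,\y)=N$ for $j\leq i$, and
$K(\x,\y)=0$ for $j\geq i+2$. For $j=i+1$ the kernel equals $N(1-m^d)$ if
$e_1^+=e_2^-$, and $N$ otherwise.
\end{remark}

\subsection*{Higher Smoothness}
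The bound of Lemma~\ref{lem:bakhvalov} is attained by determinantal processes for
every $s$. We use stochastic quadrature formulas in the sense of Haber
\cite{Haber}.

\begin{theorem}\label{thm:smooth}
For each integer $s\geq1$ there is an integer $M=M(d,s)$ with the following
property. For all large $N$ divisible by $M$ there is a determinantal $N$-point
process with uniform intensity, a kernel of rank $N^{\mathcal O(1)}$, and
$v_s\ll N^{1-2s/d}$. These processes are hyperuniform in all three regimes.
\end{theorem}
\begin{proof}
By \cite{SZ} there is a finite subset of $\Sph^2$ on which the mean of every
polynomial of degree less than $s$ equals its integral. Rotate this set uniformly
at random and take half of the third coordinate of each point. By Archimedes'
theorem each of these numbers is uniform on $[-\frac12,\frac12]$, and together
they integrate polynomials of degree less than $s$ exactly. The product of $d$
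such sets is a random set of $M$ points in $Q$ with the same two properties.

Let $n=N/M$, and map independent copies of this set to the sphere by
$\Psi_1,\dots,\Psi_n$. If $\|h\|_{C^s}\leq1$, then Taylor's formula and (b) show
that the sum of $h$ over the points in $\Psi_i(Q)$ differs from a constant by
$\mathcal O(n^{-s/d})$.

Divide $Q$ into $J\asymp n^{s-1}$ congruent cubes, whose images under $\Psi_i$
have diameter $\mathcal O(n^{-s/d})$. Apply the construction in the proof of
Theorem~\ref{thm:universal} to the $M$ points in $\Psi_i(Q)$ with this partition.
Join the $n$ networks in series, merging the final vertices of each with the
initial vertex of the next. By Lemma~\ref{lem:markov}, the result is a
determinantal process with uniform intensity and rank at most $NJ^{M-1}$. The
cells $\Psi_i(Q)$ are still independent. Each point has moved by
$\mathcal O(n^{-s/d})$, so the estimate for the sum over a cell remains valid.
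Now \eqref{eq:mcd} gives $v_s\ll n^{1-2s/d}$, and Lemma~\ref{lem:hyper} gives
hyperuniformity.
\end{proof}

\section{An Inequality for Determinants}

In this section we prepare the lower bound. We call a polynomial \emph{stable} if
it is zero, or if it does not vanish when all variables lie in the open upper
half-plane. We use three standard facts (see \cite{COSW,Wagner}).
\begin{itemize}
\item If the matrices $M_j$ are positive semidefinite, then $\det(\sum_jz_jM_j)$
is stable.
\item Stability is preserved when a variable is given a real value, and under
differentiation in a direction with non-negative entries.
\item If a real polynomial $a_0+a_1y+a_2w+a_3yw$ is stable, then
$a_0a_3\leq a_1a_2$.
\end{itemize}
We write $y^I=\prod_{i\in I}y_i$ and $y^\gamma=\prod_iy_i^{\gamma_i}$, and set
$0^0=1$. The first lemma is a case of the inequality of Anari and Oveis Gharan
\cite{AOG}. We include its short proof.

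\begin{lemma}\label{lem:stable}
Let $P(y_1,\dots,y_n,w_1,\dots,w_n)$ be stable and affine in each variable, with
non-negative coefficients. For $I\subseteq\{1,\dots,n\}$ let $P_I$ be its
coefficient of $y^Iw^{I^c}$. If $0<\gamma_i\leq1$ and $\lambda_i>0$, then
\[
\sum_IP_I\lambda^I\geq
\prod_{i=1}^n(\lambda_i\gamma_i)^{\gamma_i}(1-\gamma_i)^{1-\gamma_i}\cdot
\inf_{y,w>0}\frac{P(y,w)}{y^\gamma w^{1-\gamma}}.
\]
\end{lemma}
\begin{proof}
Let $n=1$, $P=a_0+a_1y+a_2w+a_3yw$, and
$\kappa=\gamma^\gamma(1-\gamma)^{1-\gamma}\leq1$. We claim that the infimum is at
most $a_1^\gamma a_2^{1-\gamma}/\kappa^2$. If $a_0>0$, this follows from
$P\leq(a_0+a_1y)(a_0+a_2w)/a_0$ by minimising in $y$ and $w$ separately. If
$a_0=0$, it follows by replacing $(y,w)$ with $(ty,tw)$ and letting $t\to0$. On
the other hand, the inequality of the means gives
$\lambda a_1+a_2\geq(\lambda a_1)^\gamma a_2^{1-\gamma}/\kappa$. This settles the
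case $n=1$.

In general, apply this case to $(y_n,w_n)$, with the other variables fixed and
positive. Then apply the induction hypothesis to the stable polynomial
$(\lambda_n\partial_{y_n}+\partial_{w_n})P|_{y_n=w_n=0}$.
\end{proof}

The next lemma is the source of the dependence on the rank. When $A=0$ and the
vectors are multiples of coordinate vectors, it contains the fact that the
permanent of a doubly stochastic $r\times r$ matrix is at least $e^{-r}$.

\begin{lemma}\label{lem:vdw}
Let $A\in\mathbb C^{r\times r}$, and let $f_i,g_i\in\mathbb C^r$, $1\leq i\leq n$,
satisfy $|f_i|^2=|g_i|^2=\gamma_i>0$. Assume that the $f_i$ span $\mathbb C^r$
and that
\begin{equation}\label{eq:balanced}
AA^*+\sum_if_if_i^*=\Id=A^*A+\sum_ig_ig_i^*.
\end{equation}
Write $\det(A+\sum_iu_if_ig_i^*)=\sum_Ic_Iu^I$ and $\Gamma=\sum_i\gamma_i$. Then
$|c_I|\leq\gamma^I$ for all $I$, and
\begin{equation}\label{eq:vdw}
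\sum_I|c_I|\,\tau^{\#I}\geq\Big(\frac{\tau\Gamma}{er}\Big)^\Gamma
\qquad\text{for all }\tau>0.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:balanced}, $A$ is a contraction, $\gamma_i\leq1$, and $\Gamma\leq r$.
Let $F$ and $G$ be the matrices with columns $f_i$ and $g_i$, and let $F_I$ and
$G_I$ consist of the columns with $i\in I$. Then
\[
c_I=\pm\det\begin{pmatrix}A&F_I\\G_I^*&0\end{pmatrix}.
\]
This vanishes if $k=\#I>r$. Otherwise, after two unitary changes of coordinates,
only the first $k$ rows of $F_I$ and of $G_I$ are non-zero. Then $|c_I|$ is the
product of the moduli of these two $k\times k$ determinants and of a minor of a
contraction. Hadamard's inequality gives $|c_I|\leq\gamma^I$.

Put $H(y)=\sum_iy_if_if_i^*$, and let
\[
U=\begin{pmatrix}A\\G^*\end{pmatrix},\qquad
D=\begin{pmatrix}H(y)&0\\0&\diag(w)\end{pmatrix}.
\]
Then $U^*U=\Id$. Let $P(y,w)$ be the coefficient of $z^r$ in $\det(D+zUU^*)$. This
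determinant is stable and has degree at most $r$ in $z$, so $P$ is stable. We
apply the Cauchy--Binet formula to the matrix
\[
\begin{pmatrix}A&F&0\\G^*&0&\Id\end{pmatrix},
\]
with weights $z$, $y_i$, and $w_i$ on its three groups of columns. It shows that
$P$ is affine in each variable, has non-negative coefficients, and satisfies
$P_I=|c_I|^2$. We use Lemma~\ref{lem:stable} with $\lambda_i=\tau/\gamma_i$,
together with $(1-\gamma_i)^{1-\gamma_i}\geq e^{-\gamma_i}$, and obtain
\begin{equation}\label{eq:cap}
\sum_I|c_I|\,\tau^{\#I}\geq\sum_I\frac{|c_I|^2\tau^{\#I}}{\gamma^I}
\geq\Big(\frac\tau e\Big)^\Gamma\inf_{y,w>0}\frac{P(y,w)}{y^\gamma w^{1-\gamma}}.
\end{equation}

It remains to bound the infimum. For $y,w>0$ the matrix $D$ is positive definite
and $P=\det D\cdot\det(U^*D^{-1}U)$. Jensen's inequality, applied to each vector
of an orthonormal eigenbasis of $U^*D^{-1}U$, gives
$\log\det(U^*D^{-1}U)\geq-\tr(UU^*\log D)$. Since $\Id-AA^*=H(\mathbf 1)$, it
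follows that
\[
\log P(y,w)\geq\tr\big(H(\mathbf 1)\log H(y)\big)+\sum_i(1-\gamma_i)\log w_i.
\]
The relative entropy $S(X,Y)=\tr X(\log X-\log Y)$ of positive semidefinite
matrices is jointly convex \cite{Lindblad} and homogeneous, hence subadditive.
Therefore
\[
S\big(H(\mathbf 1),H(y)\big)\leq\sum_iS(f_if_i^*,y_if_if_i^*)
=-\sum_i\gamma_i\log y_i.
\]
The $r$ eigenvalues of $H(\mathbf 1)$ have sum $\Gamma$, so
$\tr(H(\mathbf 1)\log H(\mathbf 1))\geq\Gamma\log(\Gamma/r)$. These three
inequalities show that the infimum in \eqref{eq:cap} is at least
$(\Gamma/r)^\Gamma$.
\end{proof}

We now bring an arbitrary kernel close to the position \eqref{eq:balanced}. This
is where the positivity of the process enters.

\begin{lemma}\label{lem:scaling}
Let $f$, $g$, and $A$ belong to a determinantal $N$-point process as in
\eqref{eq:rank} and \eqref{eq:generating}. There are invertible $r\times r$
matrices $L$ and $R$ such that
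\begin{equation}\label{eq:mass}
\int|Lf|\,|Rg|\,\dd\sigma\leq N,
\end{equation}
and such that
\begin{equation}\label{eq:hadamard}
|\det(A+B)|^{1/N}\leq\frac{3r}{N^{3/2}}\,\|LBR^*\|
\end{equation}
for every matrix $B$ with $\det(A+zB)=z^N\det(A+B)$ for all $z\in\mathbb C$.
\end{lemma}
\begin{proof}
In this proof the process is fixed and $\varepsilon\to0$. Choose simple functions
$f'$ and $g'$ with $\int(|f-f'||g|+|f'||g-g'|)\,\dd\sigma\leq\varepsilon$. Take a
finite partition of the sphere into sets $E$ on which both are constant, and form
the pairs of vectors $(\sigma(E)f'|_E,\,g'|_E)$. Discard the pairs containing a
zero vector, and add the $r^2$ pairs $(\varepsilon\mathbf e_a,\mathbf e_b)$ of
coordinate vectors. Call the resulting pairs $(f_i,g_i)$. Since
$\sum_{a,b}|L\mathbf e_a||R\mathbf e_b|\geq\|L\|\|R\|$, we have for all $L$ and $R$
\begin{equation}\label{eq:dominate}
\int|Lf|\,|Rg|\,\dd\sigma\leq\sum_i|Lf_i|\,|Rg_i|.
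\end{equation}

Write $\det(A+\sum_iu_if_ig_i^*)=\sum_Ic_Iu^I$ and
$Z_\varepsilon(\tau)=\sum_I|c_I|\tau^{\#I}$. The function $c_k$ in \eqref{eq:ck}
is a fixed multilinear form in the matrices $f(\x_j)g(\x_j)^*$, and this form
vanishes if two of its arguments are the same matrix of rank one. Moreover,
$f'g'^*\to fg^*$ in $L^1$, and the added pairs have total norm $r^2\varepsilon$.
Hence, by \eqref{eq:ck},
\begin{equation}\label{eq:Z}
Z_\varepsilon(\tau)\longrightarrow
\sum_{k=0}^r\frac{\tau^k}{k!}\int|c_k|\,\dd\sigma^{\otimes k}=\tau^N.
\end{equation}

Now minimise
\[
\tfrac12\|LAR^*\|^2+\sum_i|Lf_i|\,|Rg_i|-\log|\det L\det R|
\]
over invertible $L$ and $R$. We may assume $\|L\|=\|R\|$. The expression is then
at least $\varepsilon\|L\|^2-\log|\det L\det R|$, so its sublevel sets are compact
and a minimiser exists. Put
\[
\widetilde A=LAR^*,\qquad\widetilde f_i=t_iLf_i,\qquad
\widetilde g_i=t_i^{-1}Rg_i,
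\]
where $t_i>0$ is chosen so that $|\widetilde f_i|=|\widetilde g_i|$. Replace $L$
by $e^{tH}L$, or $R$ by $e^{tH}R$, with $H$ Hermitian, and differentiate at $t=0$.
This shows that $\widetilde A$, $\widetilde f_i$, $\widetilde g_i$ satisfy
\eqref{eq:balanced}. Let
\[
\Gamma=\sum_i|Lf_i|\,|Rg_i|,\qquad\delta=|\det L\det R|.
\]
Then $0<\Gamma\leq r$ and $\|\widetilde A\|^2=r-\Gamma$. The coefficients for the
new data have modulus $\delta|c_I|$, so Lemma~\ref{lem:vdw} gives
\begin{equation}\label{eq:delta}
\delta Z_\varepsilon(\tau)\geq\Big(\frac{\tau\Gamma}{er}\Big)^\Gamma
\geq e^{-r}\tau^\Gamma,\qquad
\delta Z_\varepsilon(1)\leq e^\Gamma\leq e^r.
\end{equation}
By \eqref{eq:Z}, any limit point $\Gamma_0$ of $\Gamma$ satisfies
$\tau^N\geq e^{-2r}\tau^{\Gamma_0}$ for all $\tau>0$. Thus $\Gamma\to N$, and
\eqref{eq:delta} with $\tau=1$ gives $\delta^{-1}\leq(1+o(1))(er/N)^N$.

Let $B$ be as in the statement and put $\widetilde B=LBR^*$. If $B=0$, then
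$\det A=0$ and there is nothing to prove. Otherwise choose
$z=\pm\sqrt N/\|\widetilde B\|$, with the sign for which
\[
\|\widetilde A+z\widetilde B\|^2\leq\|\widetilde A\|^2+N=r-\Gamma+N.
\]
Every $r\times r$ matrix $M$ satisfies $\log|\det M|\leq\frac12(\|M\|^2-r)$, as
one sees from its singular values. Hence
$\delta|z|^N|\det(A+B)|\leq e^{(N-\Gamma)/2}$, and so
\[
|\det(A+B)|^{1/N}\leq(e+o(1))\frac r{N^{3/2}}\|LBR^*\|
\]
uniformly in $B$. Finally replace $L$ by $(N/\Gamma)L$. Then \eqref{eq:mass}
follows from \eqref{eq:dominate}, and \eqref{eq:hadamard} holds for small
$\varepsilon$ because $e<3$.
\end{proof}

\section{Kernels of Given Rank}

Lemma~\ref{lem:scaling} makes a weighted characteristic function of $\sum_iX_i$
exponentially small at most frequencies beyond a multiple of $(r^2/N)^{1/d}$. By
the three lines theorem, this forces large exponential moments.

\begin{theorem}\label{thm:lower}
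Let $\X_N$ be a determinantal $N$-point process with uniform intensity and a
complex kernel of rank at most $r$. Put $\Sigma=X_1+\dots+X_N$, and let $\nu$ be
the standard Gaussian measure on $\mathbb R^{d+1}$. There is a constant $C_d$
such that, for $T=C_d(r^2/N)^{1/d}$,
\begin{equation}\label{eq:moment}
\int\log\E\,e^{T\langle\xi,\Sigma\rangle}\,\dd\nu(\xi)\geq N.
\end{equation}
Consequently, $v_s(\X_N)\gg N^{1+2/d}r^{-4/d}$ for every $s\geq1$.
\end{theorem}
\begin{proof}
Take $L$ and $R$ from Lemma~\ref{lem:scaling}, and put
\[
M(\x)=Lf(\x)g(\x)^*R^*,\qquad w(\x)=\frac N{N+\|M(\x)\|}.
\]
Then $0<w\leq1$ and $\|wM\|\leq N$. By \eqref{eq:mass} we have
$\int\|M\|\,\dd\sigma\leq N$, so Jensen's inequality gives
$\int\log w\,\dd\sigma\geq-\log2$. For $\xi\in\mathbb R^{d+1}$ consider the entire
function
\[
F_\xi(z)=\E\prod_{j=1}^Nw(X_j)\,e^{zT\langle\xi,X_j\rangle}.
\]
It is bounded on the strip $0\leq\operatorname{Re}z\leq1$. Hirschman's form of
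the three lines theorem \cite[Chapter~V, Lemma~4.2]{SW} states that
\begin{equation}\label{eq:lines}
2\log|F_\xi(\tfrac12)|\leq
\int_{\mathbb R}\frac{\log|F_\xi(\mathrm it)|+\log|F_\xi(1+\mathrm it)|}
{\cosh\pi t}\,\dd t.
\end{equation}
The weight $1/\cosh\pi t$ has integral $1$.

Since the intensity is uniform, $\E\Sigma=0$, and Jensen's inequality gives
\[
F_\xi(\tfrac12)\geq\exp\Big(N\int\log w\,\dd\sigma\Big)\geq2^{-N}.
\]
On the right boundary, $|F_\xi(1+\mathrm it)|\leq\E\,e^{T\langle\xi,\Sigma\rangle}$.

On the left boundary we use \eqref{eq:generating} with
$u(\x)=w(\x)e^{\mathrm itT\langle\xi,\x\rangle}$. The left side of
\eqref{eq:generating} is homogeneous of degree $N$ in $u$. So \eqref{eq:hadamard}
applies to $B=\int ufg^*\,\dd\sigma$ and gives
\[
|F_\xi(\mathrm it)|^{2/N}\leq\frac{9r^2}{N^3}
\Big\|\int e^{\mathrm itT\langle\xi,\x\rangle}w(\x)M(\x)\,\dd\sigma(\x)\Big\|^2.
\]
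We expand the square, integrate over $\xi$, and use $\|wM\|\leq N$. For $t\neq0$
this yields
\[
\int|F_\xi(\mathrm it)|^{2/N}\,\dd\nu(\xi)
\leq\frac{9r^2}N\iint e^{-t^2T^2|\x-\y|^2/2}\,\dd\sigma(\x)\,\dd\sigma(\y)
\ll\frac{r^2}{N|tT|^d}.
\]
By the concavity of the logarithm and the choice of $T$,
\[
\int\log|F_\xi(\mathrm it)|\,\dd\nu(\xi)
\leq\frac N2\big(\mathcal O(1)-d\log|t|-d\log C_d\big),
\]
where the implied constant does not depend on $C_d$.

Now integrate \eqref{eq:lines} with respect to $\nu$. The order of integration
may be changed, because $\log|F_\xi(\mathrm it)|\leq0$. Since
$\log|t|/\cosh\pi t$ is integrable, the left boundary contributes at most $-3N$
if $C_d$ is large enough. Therefore
\[
-2N\log2\leq-3N+\int\log\E\,e^{T\langle\xi,\Sigma\rangle}\,\dd\nu(\xi),
\]
which proves \eqref{eq:moment}.

The function $h(\x)=T\langle\xi,\x\rangle$ has integral zero and
$\|h\|_{C^s}\ll T|\xi|$. So the left side of \eqref{eq:moment} is
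$\mathcal O(v_sT^2)$, and $v_s\gg N/T^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $r\geq N\geq1$. Then
\[
\inf_{\X_N}v_2(\X_N)\asymp N^{1+2/d}r^{-4/d}+N^{1-4/d},
\]
where the infimum is over all determinantal $N$-point processes on $\Sph^d$ with
uniform intensity and a kernel of rank at most $r$. The implied constants depend
only on $d$. For any sequence $r=r(N)\geq N$, this order is attained by processes
which are hyperuniform in all three regimes.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and
Lemma~\ref{lem:bakhvalov}. For $N\geq n_0$, the upper bound and hyperuniformity
follow from Theorem~\ref{thm:telescope} with $m=\lfloor(r/N)^{1/d}\rfloor$. For
$N<n_0$ we take ordinary jittered sampling, which has rank $N$ and satisfies
$v_2\leq N$ by \eqref{eq:mcd}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:lower}, the optimal order $v_s\asymp N^{1-2s/d}$ requires
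$r\gg N^{(s+1)/2}$. This is sharp for $s=1$ and $s=2$. For $s\geq3$,
Theorem~\ref{thm:smooth} gives a larger power of $N$, and we have not determined
the least one.
\end{remark}

\subsection*{Rank and Entropy}
Lemma~\ref{lem:scaling} also shows how far a process of given rank can be from
independent sampling.

\begin{theorem}\label{thm:entropy}
Every determinantal $N$-point process with uniform intensity and a kernel of rank
at most $r$ satisfies
\[
\int\rho^{(N)}\log\rho^{(N)}\,\dd\sigma^{\otimes N}\leq N\log\frac{9r}N.
\]
\end{theorem}
\begin{proof}
Let $M(\x)$ be as in the proof of Theorem~\ref{thm:lower}. By \eqref{eq:ck}, for
almost all $(\x_1,\dots,\x_N)$ we have the polynomial identity
\[
\det\Big(A+\sum_{j=1}^Nu_jf(\x_j)g(\x_j)^*\Big)
=N!\,\rho^{(N)}(\x_1,\dots,\x_N)\,u_1\cdots u_N.
\]
If the density is positive at this point, then no $M(\x_j)$ vanishes. Take
$u_j=\pm1/\|M(\x_j)\|$, with signs for which $\|\sum_ju_jM(\x_j)\|^2\leq N$. Then
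\eqref{eq:hadamard} gives
\[
N!\,\rho^{(N)}(\x_1,\dots,\x_N)\leq\Big(\frac{3r}N\Big)^N\prod_{j=1}^N\|M(\x_j)\|.
\]
Take logarithms and expectations. The claim follows from
$\int\log\|M\|\,\dd\sigma\leq\log N$, $N^N/N!\leq e^N$, and $3e<9$.
\end{proof}

The dependence on $r$ cannot be substantially improved. The telescoping ensemble
has rank at most $Nm^d$, and its density equals $N^Nm^{d(N-1)}/N!$ wherever it is
positive.

\begin{thebibliography}{99}

\bibitem{AB} S.~Agarwal and M.~Bl\"aser, \emph{Probabilistic generating circuits
-- demystified}, Proc. 41st International Conference on Machine Learning, 2024.

\bibitem{AOG} N.~Anari and S.~Oveis Gharan, \emph{A generalization of permanent
inequalities and applications in counting and optimization}, Adv. Math.
\textbf{383} (2021), 107657.

\bibitem{Bak} N.~S. Bakhvalov, \emph{On the approximate calculation of multiple
integrals}, J. Complexity \textbf{31} (2015), 502--516; Russian original 1959.

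\bibitem{BGST} R.~Bardenet, S.~Ghosh, H.~Simon-Onfroy, and H.-S. Tran,
\emph{Small coresets via negative dependence: DPPs, linear statistics, and
concentration}, Adv. Neural Inf. Process. Syst. \textbf{37} (2024).

\bibitem{BH} R.~Bardenet and A.~Hardy, \emph{Monte Carlo with determinantal point
processes}, Ann. Appl. Probab. \textbf{30} (2020), 368--417.

\bibitem{BMO} C.~Beltr\'an, J.~Marzo, and J.~Ortega-Cerd\`a, \emph{Energy and
discrepancy of rotationally invariant determinantal point processes in high
dimensional spheres}, J. Complexity \textbf{37} (2016), 76--109.

\bibitem{Berman} R.~J. Berman, \emph{The spherical ensemble and quasi-Monte-Carlo
designs}, arXiv:1906.08533.

\bibitem{Bor99} A.~Borodin, \emph{Biorthogonal ensembles}, Nuclear Phys. B
\textbf{536} (1999), 704--732.

\bibitem{Bor08} A.~Borodin, \emph{Loop-free Markov chains as determinantal point
processes}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{44} (2008), 19--28.

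\bibitem{BGK} J.~S. Brauchart, P.~J. Grabner, and W.~Kusner, \emph{Hyperuniform
point sets on the sphere: deterministic aspects}, Constr. Approx. \textbf{50}
(2019), 45--61.

\bibitem{BGKZ} J.~S. Brauchart, P.~J. Grabner, W.~Kusner, and J.~Ziefle,
\emph{Hyperuniform point sets on the sphere: probabilistic aspects}, Monatsh.
Math. \textbf{192} (2020), 763--781; arXiv:1809.02645.

\bibitem{COSW} Y.-B. Choe, J.~G. Oxley, A.~D. Sokal, and D.~G. Wagner,
\emph{Homogeneous multivariate polynomials with the half-plane property}, Adv. in
Appl. Math. \textbf{32} (2004), 88--187.

\bibitem{GJT} A.~Gabrielli, M.~Joyce, and S.~Torquato, \emph{Tilings of space and
superhomogeneous point processes}, Phys. Rev. E \textbf{77} (2008), 031125.

\bibitem{Gur04} L.~Gurvits, \emph{Classical complexity and quantum entanglement},
J. Comput. System Sci. \textbf{69} (2004), 448--484.

\bibitem{Gur08} L.~Gurvits, \emph{Van der Waerden/Schrijver-Valiant like
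conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for
all}, Electron. J. Combin. \textbf{15} (2008), R66.

\bibitem{Haber} S.~Haber, \emph{Stochastic quadrature formulas}, Math. Comp.
\textbf{23} (1969), 751--764.

\bibitem{HKPV} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, \emph{Zeros
of Gaussian analytic functions and determinantal point processes}, Amer. Math.
Soc., Providence, RI, 2009.

\bibitem{Lindblad} G.~Lindblad, \emph{Expectations and entropy inequalities for
finite quantum systems}, Comm. Math. Phys. \textbf{39} (1974), 111--119.

\bibitem{McD} C.~McDiarmid, \emph{On the method of bounded differences}, Surveys
in Combinatorics 1989, Cambridge Univ. Press, 1989, pp.~148--188.

\bibitem{Moser} J.~Moser, \emph{On the volume elements on a manifold}, Trans.
Amer. Math. Soc. \textbf{120} (1965), 286--294.

\bibitem{SZ} P.~D. Seymour and T.~Zaslavsky, \emph{Averaging sets: a
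generalization of mean values and spherical designs}, Adv. Math. \textbf{52}
(1984), 213--240.

\bibitem{SW} E.~M. Stein and G.~Weiss, \emph{Introduction to Fourier analysis on
Euclidean spaces}, Princeton Univ. Press, 1971.

\bibitem{SV} D.~Straszak and N.~K. Vishnoi, \emph{Real stable polynomials and
matroids: optimization and counting}, Proc. 49th ACM Symposium on Theory of
Computing, 2017, pp.~370--383.

\bibitem{TS} S.~Torquato and F.~H. Stillinger, \emph{Local density fluctuations,
hyperuniformity, and order metrics}, Phys. Rev. E \textbf{68} (2003), 041113.

\bibitem{Valiant} L.~G. Valiant, \emph{Completeness classes in algebra}, Proc.
11th ACM Symposium on Theory of Computing, 1979, pp.~249--261.

\bibitem{Wagner} D.~G. Wagner, \emph{Multivariate stable polynomials: theory and
applications}, Bull. Amer. Math. Soc. \textbf{48} (2011), 53--84.

\end{thebibliography}

\end{document}
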